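# Minimax convergence rate and exact energy threshold for a non-parametric change-point within a linear model

Claude

*Autonomous unpublished manuscript*

## Abstract

A homoscedastic linear model holds up to an unknown time, after which an arbitrary departure is added to it. Only a lower bound $\sigma^2g(k)$ on the energy of the first $k$ terms of the departure is known. For Gaussian errors, any design and any $g$, we show that the minimax error on the change-point is the minimizer of $I(k)-\log(k+1)$, where $I(k)$ is the least information compatible with $g$. This holds up to constants and an arbitrarily small relative change of $I$. The parametric rate $\mathcal O_{\mathbb P}(1)$ survives down to the energy $c\,\sigma^2\sqrt k$ with $c>4$, whereas no estimator is consistent when $c<4$. At $c=4$ the minimax error is a random power of the sample size, whose exponent follows the arcsine law. We also find the exact threshold for smooth non-Gaussian errors.

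*Keywords:* Change detection; Linear model; Minimax rate; Phase transition; Arcsine law

## 1 Introduction

Suppose that $(Y_1,Z_1),\dots,(Y_N,Z_N)$ are observed, with $Y_t=Z_t'\theta+\varepsilon_t$ for $t\le n$ and $Y_t=Z_t'\theta+\delta_{t-n}+\varepsilon_t$ for $t>n$. The errors are i.i.d. with variance $\sigma^2$. The sequence $(\delta_k)$ has no prescribed sign, shape or regularity, and only its energy $\Delta_k=\delta_1^2+\dots+\delta_k^2$ is constrained. We ask how much energy is needed to estimate $n$, and what accuracy a given energy allows.

When the second regime is another linear model, $n$ is estimated at the rate $\mathcal O_{\mathbb P}(1)$ (Bai and Perron, 1998). Other structured departures have their own theories: see Verzelen *et al.* (2023) for piecewise constant means, Chan and Walther (2013) for transient shifts, Raimondo (1998) for cusps, and Vogt and Dette (2015) for smooth gradual changes.

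Less is known without structure. Kley *et al.* (2024) reach $\mathcal O_{\mathbb P}(1)$ for irregular signals that stay above the initial mean by a positive gap. The model above is that of Bardet (2025) and of Bardet and Maksaei (2026). The latter give the rate $\log^{\alpha}N$, for any $\alpha>0$, when $\Delta_k\ge Ck$ and no single $\delta_i^2$ dominates $\Delta_k$. In sequential detection, Liang *et al.* (2023) allow a fading change of parametric form, but their condition excludes a logarithmic growth of the information. We shall see that the boundary of our problem lies exactly at that growth.

We treat every lower bound $g$ on the energy. Let $I(k)$ be the smallest Kullback–Leibler information that $g$ forces on the first $k$ observations after the change. For Gaussian errors, Theorem 3.1 shows that the minimax error is given by

$$\arg\min_{k}\ \{I(k)-\log(k+1)\}.$$

This one formula covers abrupt, gradual, transient and fading departures. Theorem 3.2 then resolves the borderline case $\Delta_k\ge c\,\sigma^2\sqrt k$:

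- if $c>4$, an estimator with no tuning parameter has error $\mathcal O_{\mathbb P}(1)$;
- if $c<4$, no estimator has error $o_{\mathbb P}(N)$ uniformly;
- if $c=4$, the same estimator is asymptotically minimax, and its worst-case error is $N^{U+o(1)}$ with $U$ arcsine distributed.

For other error densities, Theorem 3.3 replaces $4\sigma^2$ by a variational constant. To our knowledge the formula, the thresholds and the limit law are new.

Several tools are borrowed. Recursive residuals are those of Brown *et al.* (1975). Selecting the largest window accepted by tests appears in Spokoiny (1998), and scale-dependent thresholds in Dümbgen and Spokoiny (2001). Our lower bounds adapt the truncated second moment method for multiplicative chaos (Kahane, 1985; Berestycki, 2017). Similar transitions are known for paths hidden in trees (Arias-Castro *et al.*, 2008) and in ergodic theory (Arano *et al.*, 2021). In particular, Kosloff and Soo (2022) show that a critical constant exists for the shift on coins with known biases $c/\sqrt k$.

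Section 2 describes the framework and the estimators, Section 3 states the results, and Section 4 contains the proofs.

## 2 Framework and assumptions

The errors $(\varepsilon_i)$ are i.i.d. and centered, with variance $\sigma^2>0$. The vectors $Z_1,\dots,Z_N\in\mathbb R^p$ are deterministic, and the first $p$ are linearly independent. Both $p$ and the design may depend on $N$. Our notation is as follows.

- $M:=N-p$ and $\nu:=n-p$. Limits are taken as $M\to\infty$ unless otherwise stated.
- $Z(t)$ and $Y(t)$ are the design matrix and the data up to time $t$, and $\widehat\theta(t)$ is the least squares estimator.
- $\Pi(t)$ is the projection on the orthogonal complement of the columns of $Z(t)$, and $RSS(t):=\|\Pi(t)Y(t)\|^2$.
- For $1\le i\le M$ and $t=p+i$, the recursive residual is
$$w_i:=\big(Y_t-Z_t'\widehat\theta(t-1)\big)\big(1+Z_t'(Z'(t-1)Z(t-1))^{-1}Z_t\big)^{-1/2}.$$
- For $v\ge0$,
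$$a(v):=\frac v{1+v},\qquad \ell(v,x):=\frac{a(v)x^2-\log(1+v)}2,\qquad \kappa(v):=\frac{v-\log(1+v)}2 .$$
Thus $\ell(v,\cdot)$ and $\kappa(v)$ are the log-likelihood ratio and the divergence of $\mathcal N(0,1+v)$ with respect to $\mathcal N(0,1)$.

A *profile* is any function $g:\{1,\dots,M\}\to[0,\infty)$. We fix $\tau\in(0,1/2)$ and suppose $M\ge(1-2\tau)^{-1}$.

**Assumption A:** *For some $\theta\in\mathbb R^p$, some integer $n$ and some real numbers $(\delta_k)$,*
$$Y_i=Z_i'\theta+\delta_{i-n}\mathbf 1_{i>n}+\varepsilon_i,\qquad 1\le i\le N.$$

**Assumption B($g$):** *For $1\le k\le N-n$,*
$$\Delta_k^\perp:=\big\|\Pi(n+k)\,(0,\dots,0,\delta_1,\dots,\delta_k)'\big\|^2\ \ge\ \sigma^2g(k).$$

**Assumption C:** $\tau M\le\nu\le(1-\tau)M$.

Let $\mathcal P(g)$ be the set of laws with Gaussian errors that satisfy these three assumptions, with $\theta$, $\sigma$, $n$ and $\delta$ all unknown. Random departures independent of the errors, such as added heteroscedasticity, are covered by conditioning.

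The quantity $\Delta^\perp_k\le\Delta_k$ is the energy that cannot be absorbed by refitting $\theta$. Using it frees Theorems 3.1 and 3.2 from any further condition on the design. For statements on $\Delta_k$ itself we need the following leverage bound.

**Assumption D:** *There is a constant $D_0$ such that, with $t_0:=p+\lceil\tau M\rceil$,*
$$\max_{i\le N}Z_i'\big(Z'(t_0)Z(t_0)\big)^{-1}Z_i\le D_0/M .$$

The *least favorable information* is defined by $I(0):=0$ and

$$I(k):=\min\Big\{\sum_{i=1}^k\kappa(v_i):\ v_i\ge0,\ \ \sum_{i=1}^jv_i\ge g(j)\ \text{ for all } j\le k\Big\}.\tag{2.1}$$

We write $v^{(k)}$ for the minimizer. For $\lambda>0$, taking the largest minimizer in case of ties, set

$$\rho_\lambda:=1+\arg\min_{0\le k\le M}\{\lambda I(k)-\log(k+1)\}.\tag{2.2}$$

All our estimators apply one scheme to a sequence $X_1,\dots,X_M$. Given integers $\rho,l_0\ge1$, each *level* $l\ge l_0$ with $K_l:=2^l\rho\le M$ carries finitely many tests. A test has an integer *mesh* $j\le K_l$. It is applied to $(X_{s+1},\dots,X_{s+K_l+j-1})$ for every multiple $s\ge0$ of $j$ for which these variables exist. A rejection at $s$ *excludes* all $t$ such that
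$$s+K_l+j-1\le t<s+5K_l .$$
We then define

$$\widehat\nu(X):=\max\{t\in\{0,\dots,M\}:\ t\text{ is not excluded}\}.\tag{2.3}$$

For Gaussian errors, we estimate $n$ by $p+\widehat\nu(w/\widehat\sigma)$, where

$$\widehat\sigma^2:=\min_{\sqrt M\le m\le M}\Big(1+\frac{\sqrt M}m\Big)\frac{RSS(p+m)}m .\tag{2.4}$$

A test is then specified by its mesh, a template $u_1\ge\dots\ge u_{K_l}\ge0$ and a threshold $h$. It rejects at $s$ when

$$\Lambda_s:=\sum_{i=1}^{K_l+j-1}\ell(\tilde u_i,X_{s+i})\ge h,\qquad \tilde u_i:=u_{(i-j+1)\vee1}.\tag{2.5}$$

We use two versions.

- **The estimator $\widehat n_{g,\eta}$, for $\eta\in(0,1)$.** Take $\rho=\rho_{1-\eta}$, and let $l_0\ge2$ be minimal with $\sum_{l\ge l_0}(20/\eta)2^{-\eta l/4}\le1/2$. Level $l$ has one test:
$$u_i=v_i^{(K_l)}\wedge v_\rho^{(K_l)},\qquad J_l:=\sum_{i\le K_l}\kappa(u_i),\qquad j=\lceil\rho/J_l\rceil,\qquad h=(1-\eta/2)J_l .$$
- **The estimator $\widehat n^*$.** Take $\rho=1$ and $l_0=11$. Level $l$ has one test for each $j\in\{4,8,16,\dots,K_l/2\}$:
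$$u_i=2/\sqrt{i\vee j},\qquad h=\log(K_l/j)+3\log l .$$

**Remark 1.** *Both estimators depend on the data only through the sequence $RSS(t)$, and neither uses $\tau$. Formula (2.4) is a penalized criterion of the type introduced by Bardet (2025), but we use its minimum rather than its minimizer.*

## 3 Convergence rate of the estimators

Our first result is non-asymptotic and holds for every profile.

**Theorem 3.1.** *Let $\eta\in(0,1)$. There is a function $\mathcal E$, depending only on $\eta$ and $\tau$, with $\mathcal E(A)\to0$ as $A\to\infty$, such that for all $N$ and $p$, every design, every profile $g$ and every $A\ge1$,*

$$\sup_{\mathbb P\in\mathcal P(g)}\mathbb P\big(|\widehat n_{g,\eta}-n|>A\,\rho_{1-\eta}\big)\le\mathcal E(A),\tag{3.1}$$

$$\inf_{\tilde n}\sup_{\mathbb P\in\mathcal P(g)}\mathbb P\big(1+|\tilde n-n|>\rho_{1+\eta}/A\big)\ge1-\mathcal E(A),\tag{3.2}$$

*where the infimum is over all estimators.*

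The minimax rate is therefore $\rho_1$ whenever $\rho_{1-\eta}\asymp\rho_{1+\eta}$ for some fixed $\eta$. Formula (2.2) has a simple reading. To narrow the position of $n$ from $K$ candidates to $j$, the lags between $j$ and $K$ must supply an information $\log(K/j)$.

The function $I$ is easy to compute. If $g$ is non-decreasing, with $g(0):=0$, then $v_i^{(k)}=g(i)-g(i-1)$ for concave $g$ and $v^{(k)}_i=g(k)/k$ for convex $g$. This gives the following examples.

- Let $g(k)=vk^\alpha$, with $\alpha>1/2$ fixed and $0<v\le1$ possibly depending on $M$. The rate is $\min(v^{-2/(2\alpha-1)},M)$. This covers fading ($\alpha<1$), abrupt ($\alpha=1$) and gradual ($\alpha>1$) departures.
- Let $g(k)=v\min(k,L)$, with $L=\lfloor M^\alpha\rfloor$, $0<\alpha<1$ and $Lv^2=4s\log M$. This transient departure is located at the rate $v^{-2}$ if $s>1-\alpha$. It cannot be located consistently if $s<1-\alpha$.

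For $g(k)=c\sqrt k$ we have $I(k)=(c^2/16)\log(k+1)+\mathcal O(1)$, so the two terms in (2.2) balance at $c=4$. To study this case, set
$$g_{c,D}(k):=\big(c\sqrt k-D-Dk^{3/2}/M\big)_+,\qquad \mathcal R(g,R):=\inf_{\tilde n}\sup_{\mathbb P\in\mathcal P(g)}\mathbb P(|\tilde n-n|>R).$$
The slack $D$ is needed only for Corollary 1. Let $\mathbb B$ be a standard Brownian motion, and let $U_\gamma$ be the a.s. unique minimizer on $[0,1]$ of $\mathbb B_\gamma(t):=\mathbb B(t)+\gamma t/\sqrt8$.

**Theorem 3.2.** *Fix $D\ge0$ and any sequence of designs.*

1. *If $c>4$, then $\widehat n^*-n=\mathcal O_{\mathbb P}(1)$ uniformly over $\mathcal P(g_{c,D})$.*
2. *If $0<c<4$, then $\mathcal R(g_{c,D},R_M)\to1$ for every sequence $R_M=o(M)$.*
3. *If $c=4+\gamma/\sqrt{\log M}$ with $\gamma\in\mathbb R$, then for every $x\in(0,1)$,*
$$\lim\mathcal R(g_{c,D},M^x)=\lim\sup_{\mathbb P\in\mathcal P(g_{c,D})}\mathbb P\big(|\widehat n^*-n|>M^x\big)=\mathbb P(U_\gamma>x),$$
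*where both limits in $M$ exist. For $c=4$, their value is $1-\frac2\pi\arcsin\sqrt x$.*

At $c=4$ the minimax error has no deterministic order of magnitude. Hence Theorem 3.1 cannot hold with $\eta=0$.

**Corollary 1.** *Under Assumption D, Theorem 3.2 remains true when B($g_{c,D}$) is replaced by "$\Delta_k\ge c\,\sigma^2\sqrt k$ for $k\ge k_0$", with $k_0$ fixed. In particular, let $(\delta_k)$ be a random sequence, independent of the Gaussian errors and not depending on $N$, such that*
$$\liminf_{k\to\infty}\Delta_k/\sqrt k>4\sigma^2\quad\text{a.s.}$$
*Then $\widehat n^*-n=\mathcal O_{\mathbb P}(1)$ under Assumptions A, C and D.*

Every departure allowed by Bardet and Maksaei (2026) satisfies this condition, with an infinite lower limit.

The threshold phenomenon is not specific to Gaussian errors. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_f$ for the inner product and norm of $L^2(f)$.

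**Assumption E:** *The errors have moments of all orders and a positive density $f$. The map $x\mapsto q_x:=f(\cdot-x)/f$ is of class $\mathcal C^2$ from $\mathbb R$ to $L^2(f)$.*

The Gaussian and logistic laws are examples. For finitely supported positive measures $\mu$, set $h_\mu:=\int(q_x-1)\,\mu(dx)$, and define

$$\mathcal J:=\inf\Big\{\|h_\mu\|_f^2:\ \int x^2\mu(dx)=1\Big\},\qquad c^*(f):=\sqrt{8/\mathcal J}.\tag{3.3}$$

**Theorem 3.3.** *Fix $f$, $c>0$ and $k_0\ge1$. Consider the laws satisfying Assumptions A, C, D and E, with $\Delta_k\ge c\sqrt k$ for $k_0\le k\le N-n$.*

1. *If $c>c^*(f)$, an estimator depending on $(f,c,\tau)$ has error $\mathcal O_{\mathbb P}(1)$ uniformly over this class.*
2. *If $c<c^*(f)$, then $\inf_{\tilde n}\sup_{\mathbb P}\mathbb P(|\tilde n-n|>R_M)\to1$ for every $R_M=o(M)$.*

In (3.3), the inner product of $h_\mu$ with $t\mapsto t^2-\sigma^2$ equals $1$. Therefore $c^*(f)\le\sqrt{8\operatorname{Var}(\varepsilon_1^2)}$. For Gaussian errors, a symmetric $\mu$ concentrating at $0$ gives equality, and $c^*(f)=4\sigma^2$. We do not treat the critical value for non-Gaussian errors.

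## 4 Proofs

Below, $C$ is a constant that may change from line to line. It depends only on the fixed parameters of the statement being proved. Comparing derivatives gives

$$a(v)^2\le a(v)v\le4\kappa(v),\qquad \tfrac12\big(\log(1+v)-a(v)\big)\le\kappa(v).\tag{4.1}$$

For $X\sim\mathcal N(d,1)$ and $\lambda\ge0$,

$$\mathbb E\,e^{-\lambda X^2}=(1+2\lambda)^{-1/2}e^{-\lambda d^2/(1+2\lambda)}\le e^{-\lambda+\lambda^2-\lambda d^2/(1+2\lambda)}.\tag{4.2}$$

We also use Ville's inequality: a non-negative supermartingale started at $1$ reaches $e^y$ with probability at most $e^{-y}$.

**Lemma 4.1.** *Under Assumption A with Gaussian errors, the $w_i$ are independent with laws $\mathcal N(\sigma d_i,\sigma^2)$, where $d_i=0$ for $i\le\nu$ and $\sigma^2\sum_{i\le k}d_{\nu+i}^2=\Delta_k^\perp$. Every vector $(d_{\nu+1},\dots,d_M)$ arises from some $\delta$. Moreover, for $\sigma=1$ and any prior on $(\nu,d)$, a lower bound on the Bayes error probability of randomized estimators based on $w$ also holds for estimators based on $Y$, in the worst case over $\theta$.*

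*Proof of Lemma 4.1.* By Brown *et al.* (1975), $w=VY(N)$ with $VZ(N)=0$ and $VV'=\mathrm{Id}$, and $\sum_{i\le t-p}w_i^2=\|\Pi(t)Y(t)\|^2$ identically in $Y$. Row $i$ of $V$ has its last non-zero entry in position $p+i$. The first two assertions follow.

Now draw $\theta$ independently, with $Z(p)\theta\sim\mathcal N(0,s^2\,\mathrm{Id})$. The data are a one-to-one function of $(w,Y(p))$, and $Y(p)=Z(p)\theta+(\varepsilon_1,\dots,\varepsilon_p)'$. As $s\to\infty$, the total variation distance between the laws of $(\nu,d,w,Y(p))$ and $(\nu,d,w,Z(p)\theta)$ tends to $0$. In the second law, the last component is an independent randomization. $\square$

**Lemma 4.2.** *The function $I$ is non-decreasing, and $v=v^{(k)}$ is non-increasing. Set $v_{k+1}=0$. If $v_j>v_{j+1}$, then $\sum_{i\le j}v_i=g(j)$ and $\sum_{i\le j}\kappa(v_i)=I(j)$. Consequently, if $\varphi$ is non-decreasing with $\varphi(0)=0$, and $\sum_{i\le j}e_i\ge\alpha g(j)$ for all $j\le k$, then*

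$$\sum_{i\le k}\varphi(v_i)\,e_i\ge\alpha\sum_{i\le k}\varphi(v_i)\,v_i.\tag{4.3}$$

*Proof of Lemma 4.2.* The restriction of a feasible sequence is feasible, so $I$ is non-decreasing. Problem (2.1) is strictly convex with linear constraints. Since $\kappa'(0)=0$, its Kuhn–Tucker conditions read $\kappa'(v_i)=\sum_{j=i}^k\mu_j$, where $\mu_j\ge0$ and $\mu_j=0$ unless constraint $j$ is an equality.

As $\kappa'$ is increasing, $v$ is non-increasing, and $v_j>v_{j+1}$ forces $\mu_j>0$. In that case $(v_1,\dots,v_j)$ satisfies the Kuhn–Tucker conditions for $I(j)$, with last multiplier $\mu_j+\dots+\mu_k$. Inequality (4.3) follows by summation by parts. $\square$

For the scheme (2.3), let $\pi_l$ be the sum, over the tests of level $l$, of $5K_l/j$ times the rejection probability under the pre-change law. For $\mathcal N(0,1)$ observations, test (2.5) rejects with probability at most $e^{-h}$, because $\mathbb Ee^{\Lambda_s}=1$.

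Call level $l$ *relevant* if $\nu+2K_l\le M$. Say that it *responds* if one of its tests rejects at $s=j\lfloor\nu/j\rfloor$. For this $s$, the template is placed so that

$$\tilde u_{\nu-s+k}\ge u_k\qquad(1\le k\le K_l).\tag{4.4}$$

**Lemma 4.3.** *Suppose that $X_1,\dots,X_\nu$ are i.i.d. with the pre-change law and that $\sum_l\pi_l\le1/2$. Let $L\ge l_0$.*

*(a) For every integer $k\ge1$, $\ \mathbb P(\widehat\nu<\nu-5kK_L)\le2^{-k}+k\sum_{l>L}\pi_l$.*

*(b) If all relevant levels $l\ge L$ respond, then $\widehat\nu<\nu+2K_L$.*

*Proof of Lemma 4.3.* (a) We may assume $\nu>5kK_L$. A given test can exclude $t$ from at most $5K_l/j$ positions $s$, and it then uses only observations with index in $(t-5K_l,t]$. Hence level $l$ excludes a given $t\le\nu$ with probability at most $\pi_l$.

On the event considered, the $k$ points $\nu-5iK_L$, $0\le i<k$, are all excluded. Their exclusions by the levels $l\le L$ are independent events, each of probability at most $1/2$. A union bound handles the levels $l>L$.

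(b) A responding level excludes $[\nu+2K_l,\nu+4K_l)$, and these intervals cover $[\nu+2K_L,M]$. $\square$

Consequently, $\widehat\nu-\nu=\mathcal O_{\mathbb P}(\rho)$ uniformly over a class whenever $\sum_l\pi_l\le1/2$ and a fixed summable sequence bounds both $\pi_l$ and the probability that a relevant level $l$ fails to respond.

**Lemma 4.4.** *Assume A and C with Gaussian errors. For $y>0$ and $M\ge2y^2$, set $\sigma_\pm:=\sigma(1\mp y/\sqrt M)^{-1/2}$ and $d^\pm:=\sigma d/\sigma_\pm$.*

*(a) The probability that $\widehat\nu(w/\sigma_-)\le\widehat\nu(w/\widehat\sigma)\le\widehat\nu(w/\sigma_+)$ tends to $1$, uniformly, as $M\to\infty$ and then $y\to\infty$.*

*(b) If $\xi$ is a standard Gaussian vector and $E$ is a Borel set, then*
$$\mathbb P(w/\sigma_\pm\in E)\le e^{y^2/2}\,\mathbb P(d^\pm+\xi\in E)^{1/2}.$$

*Proof of Lemma 4.4.* (a) The statistics (2.5) are non-decreasing in each $X_i^2$. It therefore suffices to show that $\sqrt M(\widehat\sigma^2/\sigma^2-1)$ is uniformly bounded in probability. The upper bound follows by taking $m=\nu$ in (2.4).

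For the lower bound, let $S_m=\sum_{i\le m}w_i^2/\sigma^2$ and $\lambda=y/(2\sqrt M)$. If $\widehat\sigma^2\le\sigma^2(1-y/\sqrt M)$, then for some $m\ge\sqrt M$,
$$\frac{S_m}m\le\frac{1-y/\sqrt M}{1+\sqrt M/m}\le1-\lambda-\frac{\sqrt M}{2m}.$$
By (4.2), $\exp(\lambda(m-S_m)-\lambda^2m)$ is a supermartingale. So this event has probability at most $e^{-\lambda\sqrt M/2}=e^{-y/4}$.

(b) The density of the law of $w/\sigma_\pm$ with respect to that of $d^\pm+\xi$ has second moment $(1-y^2/M)^{-M/2}\le e^{y^2}$. Apply the Cauchy–Schwarz inequality. $\square$

By Lemma 4.4, it is enough to prove bounds in probability in the *ideal model* $X=d+\xi$, with the profile multiplied by $1-y/\sqrt M$ and $y$ fixed. Bounded values of $M$ are harmless, since the error never exceeds $M$.

The next lemma gives all our lower bounds. Let $Q=\bigotimes_iQ_i$ be a law on $\mathbb R^M$, and let $B$ be a set of candidate change-points. For $m\in B$, let $P_m=\bigotimes_iP_{m,i}\ll Q$, with $P_{m,i}=Q_i$ for $i\le m$. Put
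$$L_{m,j}:=\prod_{i>m+j}\frac{dP_{m,i}}{dQ_i}(X_i).$$

**Lemma 4.5.** *Let $\tilde\nu$ be a possibly randomized estimator and $R\ge0$ an integer.*

*(a) For positive numbers $b_j$, let $G_m:=\{L_{m,j}\le b_j\text{ for }0\le j\le2R\}$. Then*
$$\frac1{|B|}\sum_{m\in B}P_m\big(|\tilde\nu-m|\le R,\ G_m\big)\le\Big(\frac2{|B|}\sum_{j=0}^{2R}b_j\Big)^{1/2}.$$

*(b) Let $z>0$, $\beta\in(0,1)$ and $\rho\ge2R+1$. Suppose that $\mathbb E_{P_m}L_{m,j}^z\le F\,(\rho/(j+1))^{z\beta}$ for all $m\in B$ and $0\le j\le2R$. Then, with $C,\alpha>0$ depending only on $z$ and $\beta$,*
$$\frac1{|B|}\sum_{m\in B}P_m(|\tilde\nu-m|\le R)\le C\Big(F+\sqrt{\rho/|B|}\Big)\Big(\frac{2R+1}\rho\Big)^{\alpha}.$$

*Proof of Lemma 4.5.* (a) The sum of probabilities equals $\mathbb E_QS$, where $S=\sum_mL_{m,0}\mathbf 1_{G_m}\mathbf 1_{|\tilde\nu-m|\le R}$. Two indices that contribute to $S$ differ by at most $2R$. Using $L_{m,j}\le b_j$ on $G_m$, we get
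$$S^2\le2\sum_{j=0}^{2R}\ \sum_{m:\ m,\,m+j\in B}b_j\,L_{m+j,0}\prod_{m<i\le m+j}\frac{dP_{m,i}}{dQ_i}(X_i).$$
The factor $L_{m+j,0}$ involves only coordinates $i>m+j$, so each term has $Q$-expectation $b_j$. Hence $\mathbb E_QS^2\le2|B|\sum_jb_j$, which gives (a).

(b) Take $\beta'=(1+\beta)/2$ and $b_j=(\rho/(j+1))^{\beta'}$. Then $\sum_{j\le2R}b_j\le C\rho\,((2R+1)/\rho)^{1-\beta'}$.

Under $P_m$, the factors of $L^z_{m,j}$ are independent, with means at least $1$ by Jensen's inequality. So $L^z_{m,j}$ is a submartingale as $j$ decreases. For $2^l\le2R+1$, Doob's inequality gives
$$P_m\big(L_{m,j}>b_j\text{ for some }j\text{ with }2^l\le j+1<2^{l+1}\big)\le2^zF\,(2^l/\rho)^{z(\beta'-\beta)}.$$
Summing over $l$ bounds $P_m(G_m^c)$, and (a) concludes. $\square$

*Proof of Theorem 3.1.* **Upper bound.** We work in the ideal model, with $\sum_{i\le k}d_{\nu+i}^2\ge(1-\eta/8)g(k)$. Fix a level and write $K=K_l$, $J=J_l$, $v=v^{(K)}$ and $\rho=\rho_{1-\eta}$.

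Let $j_0\le\rho-1$ be the number of indices with $v_i>v_\rho$. Lemma 4.2 and the minimality in (2.2) give

$$J\ge I(K)-I(j_0)\ge I(K)-I(\rho-1)\ge\frac{l\log2}{1-\eta}.\tag{4.5}$$

In particular $J\ge1$ and $j\le K$. Since $u_1=\dots=u_\rho$, we also have $J\ge\rho\,\kappa(u_1)$, and therefore

$$(j-1)\,\kappa(u_1)\le1.\tag{4.6}$$

By (4.5), $K/j\le2^lJ\le Je^{(1-\eta)J}$. It follows that
$$\pi_l\le5Je^{-\eta J/2}\le(20/\eta)\,2^{-\eta l/4},$$
and $\sum_l\pi_l\le1/2$ by the choice of $l_0$.

Now let the level be relevant, and put $s=j\lfloor\nu/j\rfloor$, $z=\eta/24$ and $\varphi(u)=a(u)/(1+za(u))$. By (4.1) and (4.2),
$$\log\mathbb E\,e^{-z\ell(u,X_i)}\le\tfrac z2\big(\log(1+u)-a(u)\big)+z^2\kappa(u)-\tfrac z2\varphi(u)\,d_i^2 .$$
By (4.4), and by (4.3) applied to $\varphi(\cdot\wedge v_\rho)$,
$$\sum_i\varphi(\tilde u_i)\,d_{s+i}^2\ge\Big(1-\frac\eta8\Big)\sum_{k\le K}\varphi(u_k)v_k\ge\Big(1-\frac\eta8-z\Big)\sum_{k\le K}a(u_k)u_k .$$
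The sequence $\tilde u$ consists of $u$ and $j-1$ extra copies of $u_1$. By (4.1) and (4.6), these copies contribute at most $1$ to the terms that do not involve $d$. Using $a(u)(1+u)=u$ and $a(u)u\le4\kappa(u)$, we obtain
$$\log\mathbb E\,e^{-z\Lambda_s}\le1-zJ+z\eta J/4+3z^2J .$$
Markov's inequality gives $\mathbb P(\Lambda_s<h)\le\exp(1-\eta^2J/192)$, which by (4.5) decays geometrically in $l$. Lemmas 4.3 and 4.4 now yield (3.1).

**Lower bound.** Write $\rho=\rho_{1+\eta}$, $K=\rho-1$ and $v=v^{(K)}$. The claim is trivial if $\rho<A$, so let $\rho\ge A$ with $A$ large. By feasibility of $(v_1,\dots,v_j)$ and by (2.2),

$$\sum_{j<i\le K}\kappa(v_i)\le I(K)-I(j)\le\frac1{1+\eta}\log\frac\rho{j+1}\qquad(0\le j\le K).\tag{4.7}$$

Choose $\bar v=\bar v(\eta)$ such that $t/2\le(1+\eta/3)\kappa(t)$ for $t\ge\bar v$. Given $y>0$, define independent variables as follows. Let $\zeta_1=\sqrt{v_1+y}$. For $2\le i\le K$, let $\zeta_i=\sqrt{v_i}$ if $v_i>\bar v$, and $\zeta_i\sim\mathcal N(0,(1+\eta/8)v_i)$ otherwise.

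With $\lambda=\eta/(32\bar v)$, (4.2) gives $\mathbb Ee^{\lambda(v_i-\zeta_i^2)}\le1$ for $i\ge2$. By Ville's inequality, with probability at least $1-e^{-\lambda y}$,

$$\sum_{i\le k}\zeta_i^2\ge\sum_{i\le k}v_i\ge g(k)\qquad\text{for all }k\le K.\tag{4.8}$$

Let $B$ consist of $\lfloor(1-2\tau)\rho/2\rfloor$ consecutive integers allowed by Assumption C, and set $T=M\wedge(\min B+K)$. Draw $\nu=m$ uniformly in $B$, and put $d_{m+i}=\zeta_i$ for $m<m+i\le T$. If $T<M$, put $d_{T+1}=\sqrt{\max g}$ and $d_i=0$ for $i>T+1$. With $\sigma=1$, Assumption B($g$) holds on the event (4.8).

Let $P_m$ be the law of $w$ given $\nu=m$. Take $Q_i=\mathcal N(0,1)$ for $i\le T$ and $Q_i=\mathcal N(d_i,1)$ for $i>T$. For $i\le T$ and $z$ small, the $z$-th moment of $dP_{m,i}/dQ_i$ under $P_{m,i}$ is

- $\exp(z(1+z)t/2)$ if $P_{m,i}=\mathcal N(\sqrt t,1)$;
- $(1+t)^{-z/2}(1-zt)^{-1/2}\le\exp(z\kappa(t)+z^2t^2)$ if $P_{m,i}=\mathcal N(0,1+t)$ and $zt\le1/2$.

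Now $t^2\le C\kappa(t)$ on $[0,2\bar v]$. Also $\kappa((1+\eta/8)t)\le(1+\eta/3)\kappa(t)$, because $\kappa(t)/t^2$ decreases. So for a small $z=z(\eta)$, lag $i$ contributes a factor at most $\exp(z(1+\eta/2)\kappa(v_i))$, with an extra factor $e^{\bar v+y}$ for $i=1$.

By (4.7), Lemma 4.5(b) applies with $\beta=(1+\eta/2)/(1+\eta)$, $F=e^{\bar v+y}$ and $R=\lfloor\rho/A\rfloor$. With Lemma 4.1, the left side of (3.2) is at least $1-e^{-\lambda y}-Ce^yA^{-\alpha}$. Taking $y=\frac\alpha2\log A$ ends the proof. $\square$

*Proof of Theorem 3.2.* **Part 2.** Since $\mathcal P(g_{c,0})\subset\mathcal P(g_{c,D})$, take $D=0$. Then $I(k)=(c^2/16)\log(k+1)+\mathcal O(1)$. If $(1+\eta)c^2<16$, it follows that $\rho_{1+\eta}\asymp M$, and (3.2) applies.

**A lower bound on the statistics.** Multiplying $g_{c,D}$ by $1-y/\sqrt M$ gives a profile at least $g_{c,D+cy}$. We may therefore work in the ideal model with a larger $D$. For $\widehat n^*$ we have $\pi_l\le5/l^2$ and $\sum_l\pi_l\le1/2$. Lemmas 4.3(a) and 4.4 show that $(n-\widehat n^*)_+=\mathcal O_{\mathbb P}(1)$ in all cases.

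Define
$$S(k):=\sum_{i\le k}\frac{\xi_{\nu+i}^2-1}{\sqrt i},\qquad W(k):=S(k)+\Big(\frac c2-2\Big)\log k .$$
Fix a relevant level, $K=K_l$, a mesh $j$ and $s=j\lfloor\nu/j\rfloor$. With $\tilde a_i=a(\tilde u_i)$, expanding $X^2=(d+\xi)^2$ gives
$$\Lambda_s=\frac12\sum_i\big(\tilde a_i-\log(1+\tilde u_i)\big)+\frac12\sum_i(\tilde a_i-\tilde a_i^2)\,d_{s+i}^2+\frac12\sum_i\tilde a_i(\xi_{s+i}^2-1)-T',$$
where $T'=-\sum_i(\tilde a_id_{s+i}\xi_{s+i}+\tilde a_i^2d_{s+i}^2/2)$ satisfies $\mathbb Ee^{T'}=1$. We treat the three sums in turn.

The first equals $-\frac14\sum_i\tilde u_i^2+\mathcal O(\sum_i\tilde u_i^3)=-\log(K/j)+\mathcal O(1)$.

For the second, $a(u)-a(u)^2$ increases on $[0,1]$, and $u_k\le1$ because $j\ge4$. By (4.4), this term is at least $\sum_{k\le K}\omega_kd_{\nu+k}^2$, where
$$\omega_k=\frac{u_k}{2(1+u_k)^2}=(k\vee j)^{-1/2}+\mathcal O\big((k\vee j)^{-1}\big)$$
is non-increasing. Summation by parts bounds it from below by
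$$\sum_{k\le K}\omega_k\Big(\frac c{2\sqrt k}-\frac{3D\sqrt k}{2M}\Big)-D\omega_1\ \ge\ \frac c2\log\frac Kj-C .$$

The third equals $S(K)-S(j)-T''$, where $T''$ is a linear combination of the $\xi_i^2-1$. Its coefficients are $\mathcal O(j^{-1/2})$ at the $\mathcal O(j)$ lags $k\le3j$ or $k>K$ of the window. At the other lags they are $\mathcal O(jk^{-3/2}+k^{-1})$. Their squares therefore have a bounded sum, and $T''$ has uniformly exponential tails.

Setting $T_{l,j}=T'+T''$, we conclude that

$$\Lambda_s-h\ge W(K_l)-W(j)-T_{l,j}-3\log l-C,\qquad \mathbb P(T_{l,j}>t)\le Ce^{-t/C}\quad(t\ge0).\tag{4.9}$$

Note that $W$ does not depend on $d$.

**Part 1.** Take $j=4$ in (4.9). The drift of $W(K_l)$ is a positive multiple of $l$. By (4.2),
$$\mathbb P\big(S(K_l)-S(4)\le-t\big)\le\exp\big(-t^2/(4l\log2)\big).$$
So level $l$ fails to respond with probability at most $Ce^{-l/C}$. Lemmas 4.3 and 4.4 conclude.

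**Part 3, upper bound.** The summands of $S$ are independent and centered. Their variances add up to $2\log k+\mathcal O(1)$, and their fourth moments are summable. The invariance principle for independent summands (Prokhorov, 1956) gives

$$\Big(\frac{W(\lfloor M^t\rfloor)}{\sqrt{2\log M}}\Big)_{t\in[0,1]}\ \xrightarrow{\ \mathcal L\ }\ \mathbb B_\gamma ,\tag{4.10}$$

where $\xi$ is extended beyond $M$ by independent copies. The variable $\Gamma:=\min_{[x,1]}\mathbb B_\gamma-\min_{[0,x]}\mathbb B_\gamma$ is a.s. non-zero, and it is positive exactly when $U_\gamma<x$.

Let $L$ be the largest integer with $2K_L\le M^x$, and set
$$\Gamma_M:=\min_{l\ge L,\ l\text{ relevant}}W(2^l)-\min_{2\le l<L}W(2^l).$$
By (4.10) and Assumption C, $\Gamma_M/\sqrt{2\log M}$ converges in law to $\Gamma$, uniformly in $\nu$ and $d$.

There are $\mathcal O(\log^2M)$ pairs $(l,j)$, so $\max T_{l,j}\le\frac12(\log\log M)^2$ with probability tending to $1$. Suppose that this holds and that $\Gamma_M\ge(\log\log M)^2$. Apply (4.9) with the mesh that achieves the second minimum in $\Gamma_M$. For large $M$, all relevant levels $l\ge L$ then respond, and Lemma 4.3(b) gives $\widehat\nu<\nu+M^x$.

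The same argument applies to $X=w/\sigma_+$ with $\xi=X-d^+$. Indeed, the first inequality in (4.9) is deterministic, and the bound on $\max T_{l,j}$ persists by Lemma 4.4(b). The $\xi_i$ now have variance $1-y/\sqrt M$, which changes $W$ by $\mathcal O_{\mathbb P}(1)$ uniformly in $k\le M$. By Lemma 4.4(a),
$$\limsup_{M\to\infty}\ \sup_{\mathbb P\in\mathcal P(g_{c,D})}\mathbb P(|\widehat n^*-n|>M^x)\le\mathbb P(U_\gamma>x).$$

**Part 3, lower bound.** Take $D=0$, $\sigma=1$ and $y>0$. Given $\nu=m$, put $d_{m+i}=\sqrt{v_i}\,\zeta_i$, where the $\zeta_i$ are independent standard Gaussian variables and
$$v_i=\tfrac c2\,i^{-1/2}+y\,i^{-3/4}.$$
The series $\sum_ii^{-3/4}(\zeta_i^2-1)$ converges a.s. With Kronecker's lemma, this gives a.s.
$$\sup_k\,k^{-1/4}\Big(\sqrt k-\frac12\sum_{i\le k}\frac{\zeta_i^2}{\sqrt i}\Big)<\infty,\qquad\inf_k\,k^{-1/4}\sum_{i\le k}\frac{\zeta_i^2}{i^{3/4}}>0 .$$
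Hence B($g_{c,0}$) holds with probability tending to $1$ as $y\to\infty$, uniformly in large $M$. From now on $y$ is fixed.

Let $P_m$ be the law of $X=w$ given $\nu=m$. Draw $m$ uniformly from a set $B_0$ of $2^{l_1}$ consecutive integers allowed by Assumption C, where $2^{l_1}\le\tau M$ and $2^{l_1}\asymp M$. Set $R=\lfloor M^x\rfloor$ and
$$W_m(k):=\sum_{i\le k}\ell(v_i,X_{m+i})-\log(k+1).$$
Under $P_m$, the variable $\ell(v_i,X_{m+i})$ is distributed as $\kappa(v_i)+\frac{v_i}2(\zeta_i^2-1)$. Moreover
$$\sum_{i\le k}\kappa(v_i)=\frac{c^2}{16}\log k+\mathcal O(1),\qquad\sum_{i\le k}\frac{v_i^2}2=\frac{c^2}8\log k+\mathcal O(1).$$
So $W_m$ also satisfies (4.10).

For each power of two $K\in[2R,2^{l_1}]$, define
$$E_{m,K}:=\Big\{W_m(K)\le\min_{0\le j\le2R}W_m(j)-7\log\log M\Big\}.$$
Split $B_0$ into blocks $B$ of $K$ consecutive integers. For one block, with largest element $m^*$, take $Q_i=\mathcal N(0,1)$ for $i\le m^*+K$ and $Q_i=P_{m^*,i}$ otherwise. For $m\in B$ and $j\le2R$,
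$$L_{m,j}=L_{m,K}\,\frac{K+1}{j+1}\,e^{W_m(K)-W_m(j)}.$$

Let $1+\alpha_i$ be the ratio of the variances of $P_{m,i}$ and $Q_i$. For $i>m+K$ we have $|\alpha_i|\le v_K\to0$. Since $(v_k-v_{k+K})^2\le v_k^2-v_{k+K}^2$,
$$\sum_{i>m+K}\alpha_i^2\le\sum_{K<k\le2K}v_k^2+\sum_{k>K}(v_k-v_{k+K})^2\le2Kv_K^2\le C .$$
Thus $\mathbb E_{P_m}L_{m,K}=\prod_{i>m+K}(1-\alpha_i^2)^{-1/2}\le C$, and $P_m(L_{m,K}>\log^2M)\le C\log^{-2}M$.

On $E_{m,K}\cap\{L_{m,K}\le\log^2M\}$, the event $G_m$ of Lemma 4.5(a) holds with $b_j=\frac{K+1}{j+1}\log^{-5}M$. Therefore, for every estimator,
$$\frac1K\sum_{m\in B}P_m\big(|\tilde\nu-m|\le R,\ E_{m,K}\big)\le C\log^{-2}M .$$
Average over the blocks, and sum over the $\mathcal O(\log M)$ values of $K$. The Bayes probability that $|\tilde\nu-\nu|\le R$ is then at most
$$\frac C{\log M}+P_m(\text{no }E_{m,K}\text{ occurs})\ \longrightarrow\ \mathbb P(\Gamma>0)=\mathbb P(U_\gamma<x),$$
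where the probability on the left does not depend on $m$. Apply Lemma 4.1 and let $y\to\infty$. $\square$

*Proof of Corollary 1.* Let $Z_+$ have rows $Z'_{n+1},\dots,Z'_{n+k}$, and let $\delta=(\delta_1,\dots,\delta_k)'$. Then
$$\Delta_k^\perp=\min_{b\in\mathbb R^p}\big\{\|Z(n)b\|^2+\|\delta-Z_+b\|^2\big\}.$$
Assumption D gives $\|Z_+b\|^2\le(D_0k/M)\|Z(n)b\|^2$. The triangle and Cauchy–Schwarz inequalities yield
$$\Delta_k^\perp\le\Delta_k\le(1+D_0k/M)\,\Delta_k^\perp .$$
So the new class lies between $\mathcal P(g_{c,0})$ and $\mathcal P(g_{c,D})$, for any $D\ge c\max(D_0,\sqrt{k_0})$. For the last assertion, choose $c>4$ and $k_0$ so that $\delta$ belongs to this class with probability close to $1$, and condition on $\delta$. $\square$

*Proof of Theorem 3.3.* **A nearly optimal score.** We first show that for every $\eta\in(0,1)$ there is a function $\psi$ with $-C\le\psi(t)\le C(1+t^2)$ and

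$$\mathbb E\psi(\varepsilon_1)=0,\qquad\mathbb E\psi^2(\varepsilon_1)\le\frac{1+\eta}{\mathcal J},\qquad\mathbb E\psi(\varepsilon_1+x)\ge(1-\eta)x^2\quad(x\in\mathbb R).\tag{4.11}$$

Let $h^*$ be the element of minimal norm in the closure of the convex set of the $h_\mu$ in (3.3), and put $\psi^*=h^*/\mathcal J$. Then $\|\psi^*\|_f^2=1/\mathcal J$ and $\langle\psi^*,1\rangle=0$. The projection inequality, applied to a point mass, gives $\langle\psi^*,q_x\rangle\ge x^2$. In particular $\langle\psi^*,\dot q_0\rangle=0$, where $\dot q_0$ is the derivative of $q_x$ at $0$.

Given $\alpha>0$, set
$$\phi(t)=\big(\psi^*(t)\vee(-T_1)\big)\wedge T_3+8t^2\mathbf 1_{|t|>T_2/2},$$
where the constants are chosen in this order:

- $T_1$ satisfies $\|\psi^*\vee(-T_1)-\psi^*\|_f\le\alpha$;
- $T_2\ge\sqrt{2T_1}$ satisfies $\mathbb P(|\varepsilon_1|<T_2/2)\ge3/4$, and the last term of $\phi$ has norm at most $\alpha$;
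- $T_3$ satisfies $\|(\psi^*-T_3)_+\|_f\,\sup_{|x|\le T_2}\|q_x\|_f\le\alpha$.

Then $\|\phi-\psi^*\|_f\le3\alpha$, and $\langle\phi,q_x\rangle\ge x^2-\alpha$ for $|x|\le T_2$. For $|x|>T_2$, we have $\langle\phi,q_x\rangle\ge-T_1+\frac32x^2\ge x^2$.

The functions $1$ and $\dot q_0$ are orthogonal and non-zero. Fix bounded functions $\chi_0,\chi_1$ biorthogonal to them, and put $\psi=\phi-\langle\phi,1\rangle\chi_0-\langle\phi,\dot q_0\rangle\chi_1$. Then $\|\psi-\phi\|_\infty\le C\alpha$, with $C$ depending only on $f$. For small $\alpha$, this gives (4.11) except when $|x|<1$. For those $x$,
$$|\langle\psi-\psi^*,q_x\rangle|=|\langle\psi-\psi^*,\,q_x-1-x\dot q_0\rangle|\le C\alpha x^2,$$
which completes (4.11). Continuity of $x\mapsto\langle\psi^2,q_x\rangle$ and the growth bound on $\psi$ also give

$$\mathbb E\psi^2(\varepsilon_1+x)\le(1+2\eta)/\mathcal J+Cx^2(1+x^2).\tag{4.12}$$

**Part 1.** Let $X_i=Y_{t_0+i}-Z'_{t_0+i}\widehat\theta(t_0)$, and estimate $n$ by $t_0+\widehat\nu(X)$. In the scheme, $M$ and $\nu$ are replaced by $N-t_0$ and $n-t_0$.

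The errors $e_i=Z'_{t_0+i}(\theta-\widehat\theta(t_0))$ satisfy $\mathbb E\sum_ie_i^2\le\sigma^2D_0$. Condition on the first $t_0$ observations. The density of the law of $X$ with respect to its law for $e=0$ has second moment $\prod_i(1+\|q_{e_i}-1\|_f^2)$, which is bounded when $\sum_ie_i^2$ is bounded. As in Lemma 4.4(b), we may thus assume $e=0$. Write $d_i=\mathbb EX_i$.

Take $\rho=1$. At level $l$, put $K=2^l$, $j=\lceil\sqrt K\rceil$ and $\omega_i=\sqrt{2\mathcal J}\,((i-j+1)\vee j)^{-1/2}$. Reject at $s$ when
$$\Xi_s:=\prod_{i=1}^{K+j-1}\big(1+\omega_i\psi(X_{s+i})\big)\ge(K/j)^{1+\eta}\qquad\text{or}\qquad\max_{1\le i<K+j}|X_{s+i}|>K^{1/10}.$$
For large $l$ the factors are positive, and
$$\pi_l\le5(K/j)^{-\eta}+10K^2\,\mathbb P(|\varepsilon_1|>K^{1/10}).$$
This is summable, so we can choose $l_0$ with $\sum_l\pi_l\le1/2$.

Consider a relevant level and $s=j\lfloor\nu/j\rfloor$. If some $|d_{s+i}|$ in the window exceeds $2K^{1/10}$, the level fails to respond with probability at most $\mathbb P(|\varepsilon_1|>K^{1/10})$.

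Otherwise, $\max_i\omega_i(1+d_{s+i}^2)=\mathcal O(K^{-1/20})$. Taylor's formula gives $(1+u)^{-\eta}\le1-\eta u+\frac\eta2(1+2\eta)u^2$ for all $u\ge-u_0$, for some $u_0=u_0(\eta)>0$. By (4.11), (4.12) and summation by parts, for large $l$,
$$\begin{aligned}\log\mathbb E\,\Xi_s^{-\eta}&\le-\eta(1-2\eta)\sum_i\omega_id_{s+i}^2+\frac{\eta(1+2\eta)^2}{2\mathcal J}\sum_i\omega_i^2\\&\le C-\eta\Big[(1-2\eta)\frac{2c}{c^*(f)}-(1+2\eta)^2\Big]\log\frac Kj .\end{aligned}$$
Since $c>c^*(f)$, the bracket exceeds $1+\eta$ for small $\eta$. By Markov's inequality, the probability of no response decays geometrically in $l$. Lemma 4.3 concludes.

**Part 2.** Choose $\mu$ in (3.3), $c'>c$ and $z\in(0,1)$ such that
$$\beta:=(1+z)\,c'^2\|h_\mu\|_f^2/8<1 .$$
Let $|\mu|$ be the total mass of $\mu$, put $v_i=c'/(2\sqrt i)$, and take $i_0\ge1$ with $v_{i_0}|\mu|\le1/2$.

Set $\theta=0$, $\delta_1=y$ and $\delta_i=0$ for $1<i\le i_0$. For $i>i_0$, draw the $\delta_i$ independently: from $\mu/|\mu|$ with probability $v_i|\mu|$, and equal to $0$ otherwise. Then $\mathbb E\delta_i^2=v_i$ and $\operatorname{Var}(\delta_i^2)=\mathcal O(i^{-1/2})$. Kolmogorov's strong law gives $\Delta_k/\sqrt k\to c'$ a.s. Hence the energy constraint holds with probability tending to $1$ as $y\to\infty$.

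We apply Lemma 4.5 to $X_i=Y_{p+i}$, with $Q_i$ of density $f$ and $B$ the set of all $\nu$ allowed by Assumption C. The first $p$ observations are an independent randomization. At lag $i>i_0$ the likelihood ratio is $1+v_ih_\mu$, and $h_\mu\ge-|\mu|$. Taylor's formula gives
$$\int(1+v_ih_\mu)^{1+z}f\le1+\frac{z(1+z)\,v_i^2\|h_\mu\|_f^2}{2(1-v_i|\mu|)}=1+\frac{z\beta}i+\mathcal O(i^{-3/2}).$$
Lag $1$ contributes a finite factor because $q_y\in L^2(f)$. Thus $\mathbb E_{P_m}L_{m,j}^z\le F\,(M/(j+1))^{z\beta}$ for $0\le j<M$, with $F$ independent of $M$. By Lemma 4.5(b) with $\rho=M$, the Bayes probability of an error at most $R_M$ tends to $0$. Letting $y\to\infty$ ends the proof. $\square$
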